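# Multi-Round Federated Frequency Estimation: Pooling the Sketch Budget Across Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-round *federated frequency estimation* (FFE), clients arrive in $M$ batches, and the server sees only the sum of the messages in each batch. The hybrid sketch of Wu et al. (2023) has an instance-specific error bound in which a sketch of width $W$ removes the contribution of $W$ items, regardless of $M$. We show that the budgets of different rounds can be pooled. Our *pooled sketch* is non-interactive and unbiased, and its communication cost is of the same order. It satisfies the hybrid bound on every input, as well as a second bound that removes about $MW$ coefficients of the items' frequency trajectories. For identical rounds, it is as accurate as one count sketch of width $MW$. For clients sampled from a fixed, light-tailed, or drifting distribution, we determine the optimal communication up to logarithmic factors, even among interactive protocols. The saving over the hybrid bound reaches $\sqrt M$ for general fixed distributions and $M^{1-1/(2\alpha)}$ for Zipf laws of exponent $\alpha$. These gains in the sketching error are retained under differential privacy.

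## 1 Introduction

A basic task in federated analytics is to estimate how often each of $d$ items occurs in a population of clients. To keep individual items hidden, the clients communicate through *Secure Summation* (SecSum) (Bonawitz et al., 2017), which discloses only the sum of their messages. One-hot messages give the exact answer but have length $d$. CountSketch (Charikar et al., 2002) is much shorter and nearly optimal for one round (Chen et al., 2022). Its error is also instance-specific: at width $W$, the $W$ largest frequencies do not enter the bound (Minton and Price, 2014).

Large populations are aggregated in $M$ rounds of $n$ clients each. One can decode an independent sketch in each round and average the results, as in Huang et al. (2021). Wu et al. (2023) proved a better bound for HybridSketch, which reuses the bucket hashes and redraws the signs. Building on it, Gascón et al. (2023) showed that $\ell_\infty$-error $\tau$ costs $\tilde\Theta(\min\{n,1/(\sqrt M\tau)\})$ bits per client in the worst case.

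The worst case is therefore understood, but the instance-specific bound leaves much of the communication unused. The server receives $M$ sketches, yet the bound removes only $W$ items. If the rounds were known to be identical, they could be treated as parts of one sketch that is $M$ times larger. Actual rounds differ because of sampling noise, trends, and bursts, and these differences are unknown when the sketch is chosen. We ask whether the budgets can be pooled without any assumption on the data.

**Contributions.** We obtain three results.

1. We introduce PooledSketch and prove a bound that strengthens the main theorem of Wu et al. (see Theorem 2). Expand each item's trajectory over the rounds in an orthonormal basis. Our bound removes any set of coefficients that places a *load* of about $W$ on each round. Removing $W$ entire items is one admissible choice. In the cosine basis, removing the $MW$ largest coefficients is another.

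2. We determine, up to logarithmic factors, the communication needed for sampled clients on large domains (see Theorems 5 and 6). If the client distribution drifts by a total of $V$ in $\ell_1$, the answer is
$$\tilde\Theta\Big(1+\min\Big\{n,\ \frac{\sqrt{1+V}}{M\tau}+\frac1{Mn\tau^2}\Big\}\Big)$$
bits per client. The worst-case rate above is the endpoint $V\asymp M$. We also obtain the optimal rate for every polynomial tail.

3. We make PooledSketch differentially private, with the same additional error as HybridSketch (see Theorem 7).

Our results are theoretical. The proofs are in the appendices.

## 2 Adapting the Sketch to Structure Across Rounds

This section introduces our measure of hardness and a sketch that adapts to it. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $(v_i^*)$ for the magnitudes of the entries of $v$ in non-increasing order. The letters $c,C$ denote positive absolute constants that may change between occurrences. All hash functions are fully random.

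**Multi-Round FFE.** There are $N=Mn$ clients, each holding an item in $[d]$. Let $f^{(m)}$ be the normalized histogram of the $n$ clients in round $m$, and let $X\in\mathbb R^{M\times d}$ have rows $f^{(m)}$. The target is $f=\frac1M\sum_m f^{(m)}$. An estimate $\hat f$ is *$(\tau,p)$-correct* if $\mathbb P\{\|\hat f-f\|_\infty>\tau\}<p$.

**Baseline Method: Hybrid Sketch.** HybridSketch uses bucket hashes $h_\ell:[d]\to[W]$ and sign hashes $\sigma_\ell^{(m)}:[d]\to\{\pm1\}$, for $\ell\in[L]$ and $m\in[M]$. A client holding $x$ in round $m$ sends the $L\times W$ table with $\sigma^{(m)}_\ell(x)$ in each position $(\ell,h_\ell(x))$ and zeros elsewhere. Its guarantee involves the *heterogeneity vector* $F$:
$$F_i:=\frac1M\Big(\sum_m (f_i^{(m)})^2\Big)^{1/2},\qquad \mathrm{Tail}_F(W):=\Big(\sum_{i>W}(F_i^*)^2\Big)^{1/2}.$$

**Proposition 1 (Main theorem of Wu et al. (2023), restated).** *Let $W\ge2$ and $L\ge C\log(2/p)$. For each $j$, with probability at least $1-p$, HybridSketch satisfies*
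$$|\hat f_j-f_j|\le C\sqrt{\frac{\log(2/p)}{LW}}\cdot \mathrm{Tail}_F(W).$$

We have adjusted the constants in the original statement. Our proofs do not use this proposition.

**Load.** A *time basis* is an orthonormal basis $\Psi=(\psi_t)_{t=1}^M$ of $\mathbb R^M$. The coefficients of $X$ in this basis are $\theta_{t,i}:=\sum_m\psi_t(m)f_i^{(m)}$. We give each coefficient unit cost and divide that cost among the rounds in proportion to $\psi_t(m)^2$.

**Definition 1 (Load and pooled tail).** For $S\subseteq[M]\times[d]$ and $w\ge0$, let
$$\mathrm{load}(S):=\max_{m}\sum_{(t,i)\in S}\psi_t(m)^2,\qquad 
\mathrm{Tail}_\Psi(w):=\frac1M\min_{\mathrm{load}(S)\le w}\Big(\sum_{(t,i)\notin S}\theta_{t,i}^2\Big)^{1/2}.$$

The $M$ coefficients of item $i$ together have load $1$ and squared norm $M^2F_i^2$. Hence
$$\mathrm{Tail}_\Psi(W)\le \mathrm{Tail}_F(W)\quad\text{for every time basis }\Psi.\tag{1}$$

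**Pooled Sketch.** Algorithm 1 first decodes all rounds jointly to predict $X$. It then uses the hybrid tables to estimate what the prediction missed. A poor prediction is harmless, because the server also tries the zero prediction and keeps the shortest confidence interval.

The algorithm uses a selection map $\mathrm{Keep}_{\Psi,w}$. It retains a set of coefficients of load at most $w+1$ whose squared norm is at least that of every set of load at most $w$, and sets the other coefficients to zero. Lemma 10 computes this map from one linear program.

> **Algorithm 1: Pooled Sketch for Federated Frequency Estimation**
>
> **Require:** Length $L$, width $W$, failure probability $p$, and a list $\mathcal B$ of $B\ge1$ time bases. With an absolute constant $c_0$, set
> $$K=LW,\quad w=\Big\lfloor \frac{c_0K}{\log(2Md)}\Big\rfloor,\quad g=\Big\lceil\sqrt{L\log(16B/p)}\Big\rceil,\quad k_0=\lfloor L/2\rfloor-g.$$
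>
> 1. The server draws the hybrid hashes and independent uniform matrices $A_1,\dots,A_M\in\{\pm1\}^{K\times d}$.
> 2. A client holding $x$ in round $m$ sends its hybrid table and column $x$ of $A_m$ to SecSum.
> 3. After rescaling, the server has
> $$Y^{(m)}_{\ell,k}=\sum_{i:h_\ell(i)=k}\sigma^{(m)}_\ell(i)f_i^{(m)}\quad\text{and}\quad y=\mathcal AX,$$
> where $\mathcal AG:=(A_mG_m/\sqrt K)_{m=1}^M$ for a matrix $G$ with rows $G_m$.
> 4. *Predict.* If $w\ge1$, do the following for each $\Psi\in\mathcal B$. Starting from $G=0$, repeat
> $$G\leftarrow \mathrm{Keep}_{\Psi,w}\big(G+\mathcal A^*(y-\mathcal AG)\big)$$
> $\lceil\log_2(4n\sqrt M)\rceil$ times. Round each entry to the nearest multiple of $1/n$ to obtain $P_\Psi$.
> 5. *Correct.* For $P=0$ and each $P=P_\Psi$, compute
> $$\mathrm{dec}(j;\ell,P)=\frac1M\sum_m\Big[P_{mj}+\sigma_\ell^{(m)}(j)\Big(Y^{(m)}_{\ell,h_\ell(j)}-\sum_{i:h_\ell(i)=h_\ell(j)}\sigma_\ell^{(m)}(i)P_{mi}\Big)\Big].$$
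> Let $I_j(P)$ be the closed interval from the $k_0$-th smallest to the $k_0$-th largest of these $L$ values.
> 6. **Return** as $\hat f_j$ the midpoint of the shortest $I_j(P)$, breaking ties by a fixed order of the predictions.

Each message has $2LW$ entries in $\{-1,0,1\}$. Halving $L$ matches the size of HybridSketch and changes only the constants below. The clients need not know $\mathcal B$. Decoding takes $O(B\log(2N))$ linear programs with $Md$ variables and polynomially many further arithmetic operations.

**Theorem 2 (Instance-specific bound for PooledSketch).** *There are absolute constants $c_0,C>0$ with the following property. Let $p\in(0,1)$, $W\ge2$, and $L\ge C\log(2B/p)$. For every dataset and every $j\in[d]$, the output of Algorithm 1 is unbiased, and with probability at least $1-p$,*
$$|\hat f_j-f_j|\le C\sqrt{\frac{\log(2B/p)}{LW}}\cdot
\min\Big\{\mathrm{Tail}_F(W),\ \min_{\Psi\in\mathcal B}\mathrm{Tail}_\Psi\Big(\Big\lfloor\frac{c_0LW}{\log(2Md)}\Big\rfloor\Big)\Big\}.$$

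In the applications, $\mathcal B$ consists of three bases:

- the standard basis;
- the Haar basis, defined in Appendix B.1;
- the cosine basis, with $\psi_1\equiv M^{-1/2}$ and $\psi_t(m)=\sqrt{2/M}\cos\big(\pi(t-1)(m-\tfrac12)/M\big)$ for $t\ge2$.

**Corollary 3 ($\ell_\infty$-error bound).** *Run Algorithm 1 with failure parameter $p/d$, width $W\ge2$, and $L=\lceil C\log(2Md/p)\rceil$. With probability at least $1-p$,*
$$\|\hat f-f\|_\infty\le \frac C{\sqrt W}\min_{\Psi\in\mathcal B}\mathrm{Tail}_\Psi(3W).$$

**Corollary 4 (Examples).** *On the event of Corollary 3, the following bounds hold.*

1. *If $\theta$ is the array of all $Md$ cosine coefficients, then*
$$\|\hat f-f\|_\infty\le\frac C{M\sqrt W}\Big(\sum_{k>MW}(\theta^*_k)^2\Big)^{1/2}.$$
2. *If $f^{(m)}=f$ for all $m$, then*
$$\|\hat f-f\|_\infty\le C\Big(\frac1{MW}\sum_{i>MW}(f_i^*)^2\Big)^{1/2}\le\frac C{MW}.$$
3. *Different rounds may remove different items:*
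$$\|\hat f-f\|_\infty\le\frac C{M\sqrt W}\Big(\sum_m\sum_{i>W}\big((f^{(m)})_i^*\big)^2\Big)^{1/2}.$$

**Pooled Sketch vs. Hybrid Sketch.** For a constant number of bases, Theorem 2 is never worse than Proposition 1 by more than a constant factor. By (1), its second term alone suffices once $L\ge C\log(2Md)$. For identical rounds, the two $\ell_\infty$ bounds are of order
$$\underbrace{\sqrt{\frac1{MW}\sum_{i>W}(f_i^*)^2}}_{\text{hybrid}}\qquad\text{and}\qquad\underbrace{\sqrt{\frac1{MW}\sum_{i>MW}(f_i^*)^2}}_{\text{pooled}}.$$
If $M\ge2$ and $f$ is uniform on $2W$ items, the first equals $1/(2W\sqrt M)$ and the second is zero.

**Pooled Sketch vs. Distributed Compressed Sensing.** Joint recovery of related sparse vectors goes back to Baron et al. (2009) and Duarte and Baraniuk (2012). Step 4 is model-based iterative hard thresholding (Blumensath and Davies, 2009; Baraniuk et al., 2010). The block-diagonal isometry bounds of Eftekhari et al. (2015) and Koep et al. (2019) charge every coefficient or group the worst coherence of the basis, and contain several logarithms. Theorem 2 needs each coefficient to pay its own load, with a single logarithm, so we prove the required isometry bound in Appendix A.1.

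Step 5 is a debiasing step in the spirit of Zhang and Zhang (2014). Similarity between vectors has also been exploited in distributed mean estimation, under different message models (Jhunjhunwala et al., 2021; Vardhan and Mazumdar, 2026).

## 3 Optimal Sketch Size for Sampled Clients

Rounds drawn from the same population are not identical. We now account for sampling noise and drift, and show that Theorem 2 handles both nearly optimally.

**Sampled Clients.** Suppose the clients are independent, and those in round $m$ draw their items from an unknown distribution $q^{(m)}$. The target remains the empirical frequency $f$. Probabilities now include the data. We study two classes.

- For $\alpha\ge1$, the class $\mathcal Z_\alpha$ requires $q^{(m)}=q$ for all $m$, with $\sum_{i>k}q_i^*\le k^{1-\alpha}$ for all integers $k\ge1$. Every $q$ belongs to $\mathcal Z_1$, and the Zipf law $q_i\propto i^{-\alpha}$ belongs to $\mathcal Z_\alpha$.
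- For $0\le V\le2M$, the class $\mathcal D_V$ requires $\sum_{m<M}\|q^{(m+1)}-q^{(m)}\|_1\le V$.

For a target error $\tau\in(0,1)$, define
$$W^\star:=\begin{cases}\min\Big\{n^{1/\alpha},\ \dfrac{\tau^{-1/\alpha}}M+(N\tau^2)^{-1/\alpha}\Big\}&\text{for }\mathcal Z_\alpha,\\[2ex]
\min\Big\{n,\ \dfrac{\sqrt{1+V}}{M\tau}+\dfrac1{N\tau^2}\Big\}&\text{for }\mathcal D_V.\end{cases}$$

**Theorem 5 (Sketch size for sampled clients).** *Use the setup of Corollary 3 with $p=0.04$. With probability greater than $0.9$,*
$$\|\hat f-f\|_\infty\le C\cdot\begin{cases}(MW)^{-\alpha}+(NW^\alpha)^{-1/2}&\text{on }\mathcal Z_\alpha,\\[1ex]
\dfrac{1+\sqrt V\log(2M)}{MW}+(NW)^{-1/2}&\text{on }\mathcal D_V.\end{cases}$$
*On either class, a width of $O((1+W^\star)\log(2M))$ gives a $(\tau,0.1)$-correct estimate. This costs $O((1+W^\star)\log(2M)\log(2Md)\log(2n))$ bits per client.*

The error bound for $\mathcal Z_\alpha$ also holds when a fixed population with frequency vector $q$ is split into rounds uniformly at random.

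**A Matching Lower Bound.** In a *$b$-bit protocol*, the server receives one of at most $2^b$ messages in each round. The message may be any function of that round's data, the earlier messages, and randomness independent of the data. This includes every interactive protocol that uses SecSum over a group of order at most $2^b$.

**Theorem 6 (Communication lower bound).** *If a $b$-bit protocol with $b\ge1$ is $(\tau,0.1)$-correct on every member of $\mathcal Z_\alpha$, or on every member of $\mathcal D_V$, then $b\ge c\min\{W^\star,d/M\}$ for the corresponding $W^\star$.*

Thus PooledSketch is optimal up to logarithmic factors on these classes whenever $d\ge MW^\star$.

**Sampled Clients vs. the Worst Case.** Since $F_i\ge f_i/\sqrt M$, Proposition 1 needs width at least of order $(\sqrt M\tau)^{-1/\alpha}$ for frequencies $f_i\asymp i^{-\alpha}$ with $\alpha>1$. When $M^\alpha/N\le\tau\le M^{-\alpha}$, the first bound of Theorem 5 needs only $O(\tau^{-1/\alpha}/M)$. The width shrinks by a factor of $M^{1-1/(2\alpha)}$.

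For an arbitrary fixed distribution and $1/n\le\tau\le 1/M$, our cost is $\tilde O(1/(M\tau))$, a factor of $\sqrt M$ below the worst case. Gascón et al. (2023) attain this cost for identifying the heavy items. With sampled clients, it also suffices for estimating every frequency.

## 4 Differentially Private Pooled Sketch

Call two datasets neighbors if they differ in one client's item. An algorithm is $(\epsilon,\delta)$-differentially private (DP) if the probability of any output event on one dataset is at most $e^\epsilon$ times its probability on a neighbor, plus $\delta$. Following Pagh and Thorup (2022) and Wu et al. (2023), we perturb the aggregated sketches with Gaussian noise.

**Theorem 7 (DP pooled sketch).** *Let $\epsilon,\delta\in(0,1)$ and $\nu=4\sqrt{\log(2/\delta)}/(n\epsilon)$. In Step 3, add independent $\mathcal N(0,L\nu^2)$ noise to each entry of $Y$ and independent $\mathcal N(0,\nu^2)$ noise to each entry of $y$. The resulting algorithm is $(\epsilon,\delta)$-DP. In the setup of Corollary 3, with probability at least $1-p$,*
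$$\|\hat f-f\|_\infty\le C\Big(\frac{\min_{\Psi\in\mathcal B}\mathrm{Tail}_\Psi(3W)}{\sqrt W}+\frac{\sqrt{\log(2d/p)\log(2/\delta)}}{n\sqrt M\,\epsilon}\Big).$$

The second term has the same order as the privacy term of Wu et al. We do not settle their question of whether its $\sqrt M$ can be replaced by $M$.

## 5 Concluding Remarks

The sketches from different rounds can share the work of describing the data. PooledSketch does this without interaction or prior knowledge of the instance, retains the hybrid guarantee, and is nearly optimal for the sampled-client classes above.

The price is server computation: the decoder works with dense matrices and takes time polynomial in $d$. A decoder for open domains would be useful. It also remains to close the logarithmic gaps between Theorems 5 and 6, and to evaluate the method empirically, since we have not optimized its constants.

## A Missing Proofs for Section 2

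Throughout this appendix we include the noise of Theorem 7 with an arbitrary $\nu\ge0$. Algorithm 1 is the case $\nu=0$.

Fix a time basis. The matrices $\psi_te_i^\top$ form an orthonormal basis of $\mathbb R^{M\times d}$. Let $\Pi_S$ be the projection onto the span of those indexed by $S$. For $a=(t,i)$, write $\omega_{a,m}=\psi_t(m)^2$. Since $\sum_m\omega_{a,m}=1$, we have $|S|\le M\cdot\mathrm{load}(S)$.

We use four standard facts. Here $\gamma$ is a standard Gaussian vector.

- **Concentration.** If $\varphi\ge0$ is $\rho$-Lipschitz, then $\mathrm{Var}\,\varphi(\gamma)\le\rho^2$ and $\|\varphi(\gamma)\|_{L_r}\le\mathbb E\varphi(\gamma)+C\rho\sqrt r$ for $r\ge2$.
- **Distance inequality** (Maurey, 1991). For a closed set $\mathcal K$, $\mathbb E\exp(\mathrm{dist}(\gamma,\mathcal K)^2/4)\le1/\mathbb P\{\gamma\in\mathcal K\}$.
- **Slepian's lemma.** If two centered Gaussian processes have equal variances, and every covariance of the first is at least that of the second, then the expected supremum of the first is at most that of the second.
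- **Decoupling** (Foucart and Rauhut, 2013, Theorem 8.11). For independent centered $\xi_i$, an independent copy $\xi'$, vectors $x_{ij}$, and convex $\varphi$,
$$\mathbb E\varphi\Big(\sum_{i\ne j}\xi_i\xi_jx_{ij}\Big)\le\mathbb E\varphi\Big(4\sum_{i,j}\xi_i\xi'_jx_{ij}\Big).$$

### A.1 Near-Isometry on Sets of Bounded Load

In this subsection $w\ge1$ is arbitrary. Let $T$ be the set of matrices $G$ with $\|G\|\le1$ and $G=\Pi_SG$ for some $S$ of load at most $w$. For $\gamma\in\mathbb R^{M\times d}$, define the $1$-Lipschitz function
$$\Lambda(\gamma):=\max_{G\in T}\Big(\sum_m\langle\gamma_m,G_m\rangle^2\Big)^{1/2}.$$

**Lemma 8.** *For standard Gaussian $\gamma$, we have $\mathbb E\Lambda(\gamma)\le C\sqrt{w\log(2Md)}$.*

*Proof.* Let $\|Z\|_T:=\max_{\mathrm{load}(S)\le w}\|\Pi_SZ\|\le\|Z\|$, and let $v\odot\gamma$ have rows $v_m\gamma_m$. Then $\Lambda=\max_{\|v\|\le1}\|v\odot\gamma\|_T$. Let $\mathcal V$ consist of the points of the unit ball with coordinates in $\frac1{2M}\mathbb Z$. Rounding toward zero shows that $\mathcal V$ is a $\frac12$-net of the ball, so
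$$\Lambda\le2\max_{v\in\mathcal V}\|v\odot\gamma\|_T.\tag{2}$$
The net is too large for a direct union bound. Instead, for each $v$ we move the rows of $\gamma$ slightly so that all coefficients become small, and we bound the movement uniformly.

**A Potential.** We use the normal mixture of Robbins (1970):
$$\phi(z,s):=\mathbb E_{\lambda\sim\mathcal N(0,M)}e^{\lambda z-\lambda^2s/2}=\frac1{\sqrt{1+Ms}}\exp\Big(\frac{z^2}{2(s+1/M)}\Big).$$
It is convex in $z$, and $\mathbb E\phi(z+u\xi,s+u^2)=\phi(z,s)$ for $\xi\sim\mathcal N(0,1)$. A *state* assigns a pair $(z_a,s_a)$ to every $a\in[M]\times[d]$. Its potential is $\sum_a\phi(z_a,s_a)$. The zero state has potential $Md$.

A *word* is a sequence of pairs $(m,u)$ with distinct rounds $m$ and weights $u\in[-1,1]\cap\frac1{2M}\mathbb Z$. There are at most $(5M^2)^k$ words of length $k$. We process a word from the zero state. When its $k$-th pair is $(m,u)$, a vector $x\in\mathbb R^d$ defines the update
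$$z_{t,i}\leftarrow z_{t,i}+u\psi_t(m)x_i,\qquad s_{t,i}\leftarrow s_{t,i}+u^2\psi_t(m)^2.$$
Let $\mathcal K$ be the set of $x$ for which this update multiplies the potential by at most $1+1/M$. This set is closed and convex. A standard Gaussian $x$ preserves the expected potential, so $\mathcal K$ has Gaussian measure at least $1/(M+1)$ by Markov's inequality. We perform the update with the point $\tilde\gamma_m\in\mathcal K$ nearest to $\gamma_m$, and put $\rho_k=\|\gamma_m-\tilde\gamma_m\|$.

**The Movement.** The set $\mathcal K$ depends on $\gamma$ only through previously processed rows. Applying the distance inequality conditionally at each step gives
$$\mathbb E\exp\Big(\frac14\sum_{l\le k}\rho_l^2\Big)\le(2M)^k$$
for each word of length $k$. Set $\kappa=4\log(30M^3)$. By Markov's inequality and a union bound, except with probability at most $\sum_{k\ge1}3^{-k}=\frac12$,
$$\sum_{l\le k}\rho_l^2\le\kappa k\quad\text{for all $k$ and all words of length }k.\tag{3}$$

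Assume (3) and fix $v\in\mathcal V$. Process the pairs $(m,v_m)$ in non-increasing order of $|v_m|$. Every prefix is itself a word, with the same distances. Summation by parts in (3) therefore gives
$$\|v\odot(\gamma-\tilde\gamma)\|^2\le\kappa\|v\|^2\le\kappa.$$

**The Coefficients.** In the final state, the $z_a$ are the coefficients of $v\odot\tilde\gamma$, and $s_a=\sum_mv_m^2\omega_{a,m}\le1$. The potential is at most $eMd$. Hence
$$z_a^2\le2(s_a+1/M)\log\big(eMd\sqrt{1+M}\big)\quad\text{for every }a.$$
If $\mathrm{load}(S)\le w$, then $\sum_{a\in S}s_a\le w$ and $|S|/M\le w$. Thus $\|v\odot\tilde\gamma\|_T^2\le Cw\log(2Md)$.

By (2) and the triangle inequality, $\Lambda\le C\sqrt{w\log(2Md)}$ with probability at least $\frac12$. Since $\mathrm{Var}\,\Lambda\le1$, the lemma follows from Chebyshev's inequality. ∎

**Lemma 9.** *There are absolute constants $c_1,C_1>0$ such that, if $K\ge C_1w\log(2Md)$, then with probability at least $1-e^{-c_1K}$,*
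$$\Delta_T:=\max_{G\in T}\big|\|\mathcal AG\|^2-\|G\|^2\big|\le\tfrac14.$$

*Proof.* Let $\Gamma_m,\Gamma'_m\in\mathbb R^{K\times d}$, $\gamma_m\in\mathbb R^d$, $\zeta_m\in\mathbb R^K$, and $\xi_m\in\mathbb R$ have independent standard Gaussian entries.

**Gaussian Comparison.** We apply the Chevet–Gordon comparison block by block; see Akhtiamov et al. (2024) for a related use. For a compact set $U\subset\mathbb R^{M\times K}$, consider the following processes indexed by $(G,u)\in T\times U$:
$$\sum_m\big(\langle u_m,\Gamma_mG_m\rangle+\xi_m\|u_m\|\|G_m\|\big),\qquad
\sum_m\big(\|u_m\|\langle\gamma_m,G_m\rangle+\|G_m\|\langle\zeta_m,u_m\rangle\big).$$
The covariance of the first minus that of the second is
$$\sum_m\big(\|u_m\|\|u'_m\|-\langle u_m,u'_m\rangle\big)\big(\|G_m\|\|G'_m\|-\langle G_m,G'_m\rangle\big).$$
This is nonnegative and vanishes when the indices coincide. Apply Slepian's lemma, remove $\xi$ by Jensen's inequality, and use Cauchy–Schwarz over $m$. We obtain
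$$\mathbb E\max_{G\in T,u\in U}\sum_m\langle u_m,\Gamma_mG_m\rangle\le\max_{u\in U}\|u\|\cdot\mathbb E\Lambda+\mathbb E\max_{u\in U}\Big(\sum_m\langle\zeta_m,u_m\rangle^2\Big)^{1/2}.\tag{4}$$

**Moments.** Fix $r\ge2$. Put $\lambda=\sqrt{w\log(2Md)+r}$ and $\zeta_*=\max_m\|\zeta_m\|$. Lemma 8 and Gaussian concentration give
$$\|\Lambda\|_{L_r}\le C\lambda,\qquad\|\zeta_*\|_{L_r}\le\sqrt K+C\lambda.$$
Let $U'=\{(\Gamma'_mG_m)_m:G\in T\}$ and $\rho=\max_{u\in U'}\|u\|$. Taking $U$ to be the unit ball in (4) gives $\mathbb E\rho\le\mathbb E\Lambda+\mathbb E\zeta_*$. Since $\rho$ is $1$-Lipschitz in $\Gamma'$, we have $\|\rho\|_{L_r}\le\sqrt K+C\lambda$.

Now let
$$\Xi:=\max_{G,G'\in T}\sum_m\langle\Gamma'_mG'_m,\Gamma_mG_m\rangle.$$
Given $\Gamma'$, this is $\rho$-Lipschitz in $\Gamma$. The vectors $\gamma'_m=(\Gamma'_m)^\top\zeta_m/\|\zeta_m\|$ are independent standard Gaussians, independent of $\zeta$. By (4) with $U=U'$,
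$$(\mathbb E_\Gamma\Xi^r)^{1/r}\le C\lambda\rho+\mathbb E_\zeta[\zeta_*\Lambda(\gamma')].$$
Taking the $L_r$ norm over $\Gamma'$ and using Jensen's inequality gives
$$\|\Xi\|_{L_r}\le C\lambda\|\rho\|_{L_r}+\|\zeta_*\|_{L_r}\|\Lambda\|_{L_r}\le C\lambda(\sqrt K+\lambda).$$

**From Gaussians to Signs.** The quantity $K(\|\mathcal AG\|^2-\|G\|^2)$ is the off-diagonal part of the quadratic form $\sum_m\|A_mG_m\|^2$ in the signs. Decoupling, applied to finite subsets of $T$ and then in the limit, gives
$$K\|\Delta_T\|_{L_r}\le4\Big\|\max_{G\in T}\Big|\sum_m\langle A_mG_m,A'_mG_m\rangle\Big|\Big\|_{L_r}\le2\pi\|\Xi\|_{L_r}.$$
The last step uses $T=-T$ and Jensen's inequality, after writing each Gaussian entry as a sign times an independent magnitude of mean $\sqrt{2/\pi}$.

Take $r=c_1K$ with $c_1$ small, and then take $C_1$ large. This ensures $r\ge2$ and $\|\Delta_T\|_{L_r}\le1/(4e)$. Markov's inequality finishes the proof. ∎

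### A.2 The Prediction Step

**Lemma 10.** *Given $Z$ and $w$, one linear program and polynomially many arithmetic operations find a set $S$ with $\mathrm{load}(S)\le w+1$ and $\|\Pi_SZ\|\ge\max_{\mathrm{load}(S')\le w}\|\Pi_{S'}Z\|$.*

We define $\mathrm{Keep}_{\Psi,w}(Z):=\Pi_SZ$.

*Proof.* We use the rounding method of Beck and Fiala (1981). Let $z_a$ be the coefficients of $Z$. Maximize $\sum_ax_az_a^2$ over $x\in[0,1]^{Md}$, subject to $\sum_ax_a\omega_{a,m}\le w$ for every $m$.

Let $\mathcal F$ be the set of fractional coordinates, and call round $m$ *active* if $\sum_{a\in\mathcal F}\omega_{a,m}>1$. If $\mathcal F$ is nonempty, fewer than $|\mathcal F|$ rounds are active, because $\sum_m\omega_{a,m}=1$. Some nonzero direction supported on $\mathcal F$ therefore preserves the loads of all active rounds. Orient it so that the objective does not decrease, and move until a coordinate in $\mathcal F$ reaches $0$ or $1$. Repeat until $x$ is the indicator of a set $S$.

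A round has load at most $w$ when it is first inactive. All later changes add at most $1$ to that load. ∎

We fix $c_0=1/(5C_1)$ and let $w$ be as in Algorithm 1.

**Lemma 11.** *Suppose $w\ge1$. For each $\Psi$, with probability at least $1-3e^{-cK}$,*
$$\|X-P_\Psi\|\le C\big(M\,\mathrm{Tail}_\Psi(w)+\nu\sqrt{MK}\big).$$

*Proof.* Let $S_0$ attain the minimum in Definition 1. Put $X_0=\Pi_{S_0}X$ and $R=X-X_0$, so that $\|R\|=M\,\mathrm{Tail}_\Psi(w)$. Write $y=\mathcal AX_0+e$, where $e$ is $\mathcal AR$ plus the Gaussian noise.

**The Residual.** For a uniform sign vector $\sigma$, a unit vector $x$, and an independent $\xi\sim\mathcal N(0,1)$,
$$\mathbb E\exp(\langle\sigma,x\rangle^2/4)=\mathbb E\exp(\xi\langle\sigma,x\rangle/\sqrt2)\le\mathbb E\exp(\xi^2/4)=\sqrt2.$$
If $R\neq0$, convexity with weights $\|R_m\|^2/\|R\|^2$ gives
$$\mathbb E\exp\big(K\|\mathcal AR\|^2/(4\|R\|^2)\big)\le2^{K/2}.$$
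So $\|\mathcal AR\|\le2\|R\|$ except with probability $\exp(-K/2)$. The same moment bound shows that the Gaussian noise has norm at most $2\nu\sqrt{MK}$, except with probability $\exp(-K/2)$. Assume these two events and the event of Lemma 9 for load $5w$.

**Contraction.** Consider one iteration, with $Z=G+\mathcal A^*(y-\mathcal AG)$ and $G'=\mathrm{Keep}_{\Psi,w}(Z)$. Let $U$ be the union of $S_0$ and the coefficient supports of $G$ and $G'$. Its load is at most $3w+2\le5w$. By Lemma 10,
$$\|\Pi_UZ-G'\|\le\|\Pi_UZ-\Pi_{S_0}Z\|\le\|\Pi_UZ-X_0\|.$$
Also,
$$\Pi_UZ-X_0=\Pi_U(I-\mathcal A^*\mathcal A)\Pi_U(G-X_0)+\Pi_U\mathcal A^*e.$$
Lemma 9 bounds the norms of these two operators by $1/4$ and $\sqrt5/2$. Therefore
$$\|G'-X_0\|\le2\|\Pi_UZ-X_0\|\le\tfrac12\|G-X_0\|+\sqrt5\,\|e\|.$$
Since $\|X_0\|\le\sqrt M$, the final iterate satisfies
$$\|G-X\|\le\frac1{4n}+E,\qquad E:=11\|R\|+10\nu\sqrt{MK}.$$

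**Rounding.** The entries of $X$ are multiples of $1/n$. If $E<1/(4n)$, rounding recovers $X$ exactly. Otherwise $\|G-X\|\le2E$. Rounding at most doubles the error in each entry, so $\|P_\Psi-X\|\le4E$. ∎

### A.3 The Correction Step

Put $\eta=224g/L$. The hypothesis on $L$ in Theorem 2 ensures that $\eta\le1$, $k_0\ge1$, and $\eta\le C\sqrt{\log(2B/p)/L}$.

**Lemma 12.** *Fix $j$, a matrix $P$, and a set $H\subseteq[d]$ with $|H|\le W$. Let $R=X-P$ and*
$$s^2:=\frac1{M^2W}\sum_{i\notin H}\sum_mR_{mi}^2+\frac{L\nu^2}M.$$
*With probability at least $1-p/(4B)$, we have $f_j\in I_j(P)\subseteq[f_j-\eta s,f_j+\eta s]$.*

*Proof.* Let $\xi^{(m)}_{\ell,k}$ be the noise added to $Y^{(m)}_{\ell,k}$. The error $\mathrm{dec}(j;\ell,P)-f_j$ equals
$$E_\ell=\frac1M\sum_m\sigma_\ell^{(m)}(j)\Big(\xi^{(m)}_{\ell,h_\ell(j)}+\sum_{i\ne j}\mathbf 1[h_\ell(i)=h_\ell(j)]\,\sigma_\ell^{(m)}(i)R_{mi}\Big).\tag{5}$$
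These errors are independent over $\ell$ and symmetric.

**One Row.** We follow the Fourier argument of Minton and Price (2014). Condition on the hashes of $j$. The contributions of the other items are then independent. With probability at least $(1-1/W)^W\ge1/4$, no item of $H\setminus\{j\}$ collides with $j$.

Let $Z$ be the sum of the remaining contributions and the Gaussian term. It is independent of that event and has variance at most $s^2$. Each item's contribution is symmetric and vanishes with probability at least $1/2$, so its characteristic function is nonnegative. Hence $\chi(u):=\mathbb E\cos(uZ)\ge0$ for all $u$.

Suppose $s>0$. For $|u|\le1/s$ we have $\chi(u)\ge1-s^2u^2/2\ge1/2$. With $a=\eta s$, Fourier inversion gives
$$\mathbb P\{|Z|\le a\}\ge\mathbb E(1-|Z|/a)_+=\frac a{2\pi}\int\Big(\frac{\sin(au/2)}{au/2}\Big)^2\chi(u)\,du\ge\frac a{2\pi}\cdot\frac2s\cdot0.9\cdot\frac12\ge\frac\eta7.$$
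If $s=0$, then $Z=0$. In both cases $\mathbb P\{|E_\ell|\le\eta s\}\ge\eta/28$.

**Order Statistics.** The number of rows with $E_\ell\ge0$ has mean at least $L/2\ge k_0+g$. The number with $E_\ell>\eta s$ has mean at most $L/2-4g\le k_0-g$. By Hoeffding's inequality, the first count is at least $k_0$ and the second is below $k_0$, each except with probability $e^{-2g^2/L}\le p/(16B)$. The same holds for $-E_\ell$. These four events give the claim. ∎

### A.4 Proof of Theorem 2

The predictions are independent of the hybrid hashes and of the noise in $Y$. Condition on them. Apply Lemma 12 to $P=0$, with $H$ indexing the $W$ largest entries of $F$. Apply it to each $P_\Psi$ with $H=\emptyset$.

With probability at least $1-p/2$, all these applications succeed. Every interval then contains $f_j$, so $|\hat f_j-f_j|$ is at most half the shortest length. This is at most $\eta s$ for each of the corresponding values of $s$.

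For $P=0$, we have $s^2=\mathrm{Tail}_F(W)^2/W+L\nu^2/M$. This suffices if $w=0$, because $\mathrm{Tail}_\Psi(0)=\|F\|\ge\mathrm{Tail}_F(W)$. If $w\ge1$, apply Lemma 11 to the basis minimizing $\mathrm{Tail}_\Psi(w)$. Except with probability $3e^{-cK}\le p/2$, its prediction has
$$s^2\le C\big(\mathrm{Tail}_\Psi(w)^2/W+L\nu^2/M\big),$$
where we used $K=LW$. Thus, with probability at least $1-p$,
$$|\hat f_j-f_j|\le C\sqrt{\log(2B/p)}\,\Big(\frac{\min\{\mathrm{Tail}_F(W),\min_\Psi\mathrm{Tail}_\Psi(w)\}}{\sqrt{LW}}+\frac\nu{\sqrt M}\Big).\tag{6}$$
Setting $\nu=0$ gives the stated bound.

Finally, negate $\sigma_\ell^{(m)}(j)$ for all $\ell$ and $m$. This preserves the law of the hashes. By (5), it reflects every $I_j(P)$ about $f_j$, so the same prediction is selected. Hence $\hat f_j-f_j$ is symmetric, and the estimate is unbiased. ∎

### A.5 Proofs of Corollaries 3 and 4

A sufficiently large constant in $L$ gives $w\ge3W$. Corollary 3 follows from Theorem 2 and a union bound over $j$.

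In the cosine basis, $\psi_t(m)^2\le2/M$, so any $MW$ coefficients have load at most $2W$. This proves the first part of Corollary 4. For identical rounds, the only nonzero coefficients are $\theta_{1,i}=\sqrt Mf_i$. The second part follows from this and the inequality
$$\sum_{i>k}(v_i^*)^2\le v^*_{k+1}\|v\|_1\le\frac{\|v\|_1^2}{k+1}.\tag{7}$$
For the third part, take the standard basis and the $W$ largest entries of each round. ∎

## B Missing Proofs for Section 3

### B.1 Proof of Theorem 5

For the two error bounds, it suffices to bound $\mathbb E\,\mathrm{Tail}_\Psi(3W)^2/W$. Markov's inequality with failure probability $0.04$ and Corollary 3 then give success probability at least $0.92$. We use only
$$\mathbb Ef_i^{(m)}=q_i^{(m)},\qquad\sum_t\mathrm{Var}\,\theta_{t,i}=\sum_m\mathrm{Var}\,f_i^{(m)}\le\frac1n\sum_mq_i^{(m)}.$$
These relations also hold for a uniformly random split of a fixed population.

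**A Fixed Distribution.** Order the items so that $q$ is non-increasing, and use the cosine basis. Let $S$ contain all coefficients of the first $W$ items and the constant coefficients of the first $2MW$ items. Its load is at most $3W$. Since $\mathbb E\theta_{t,i}=\sqrt Mq_i\mathbf 1[t=1]$,
$$\frac{\mathbb E\,\mathrm{Tail}_\Psi(3W)^2}W\le\frac1{MW}\sum_{i>2MW}q_i^2+\frac1{NW}\sum_{i>W}q_i.$$
On $\mathcal Z_\alpha$ we have $kq_{2k}\le k^{1-\alpha}$, and hence $\sum_{i>2k}q_i^2\le k^{1-2\alpha}$. The right side is therefore at most $(MW)^{-2\alpha}+1/(NW^\alpha)$.

**A Drifting Distribution.** Starting from $[M]$, recursively split each interval $I$ with $|I|\ge2$ into consecutive parts $I_0,I_1$ whose sizes differ by at most one. The Haar basis consists of the normalized constant vector and the vectors
$$\psi_I=\sqrt{\frac{|I_0||I_1|}{|I|}}\Big(\frac{\mathbf 1_{I_0}}{|I_0|}-\frac{\mathbf 1_{I_1}}{|I_1|}\Big).$$
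We have $\psi_I(m)^2\le2/|I|$. Each round lies in at most $D:=\lceil\log_2(2M)\rceil$ of these intervals.

Let $V_I$ be the sum of $\|q^{(m+1)}-q^{(m)}\|_1$ over consecutive rounds in $I$. Then $\sum_IV_I\le DV$. The averages of $q^{(m)}$ over $I_0$ and $I_1$ are within $\min\{2,V_I\}$ in $\ell_1$. Thus the vector $\vartheta_I:=\sum_m\psi_I(m)q^{(m)}$ of expected coefficients satisfies $\|\vartheta_I\|_1^2\le|I|V_I/2$.

For each $I$, include in $S$ the positions of the $\lfloor W|I|/D\rfloor$ largest entries of $\vartheta_I$ in magnitude. Together these have load at most $2W$. By (7), the omitted entries of $\vartheta_I$ have squared norm at most $DV_I/(2W)$. Also include the $MW$ constant coefficients with the largest expectations. These add load at most $W$, and the omitted ones have squared expectations summing to at most $1/W$.

The variances of all coefficients sum to at most $M/n$. Hence
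$$\frac{\mathbb E\,\mathrm{Tail}_\Psi(3W)^2}W\le\frac{1+D^2V}{(MW)^2}+\frac1{NW}.$$

**Sketch Size.** Solving the error bounds for $W$ gives the second argument of each minimum in $W^\star$. For the first argument, note that the pooled tail in the standard basis vanishes if every round contains at most $3W$ distinct items. This always holds for $W\ge n$.

On $\mathcal Z_\alpha$, let $k=\lceil n^{1/\alpha}\rceil$. The number $Z$ of clients in a round who hold items outside the top $k$ is binomial, with mean at most $nk^{1-\alpha}\le k$. Thus $\mathbb Ee^Z\le e^{2k}$. With probability at least $0.96$, every round has at most $3k+\log(25M)$ distinct items. So $W=O(n^{1/\alpha}+\log(2M))$ suffices.

Finally, the $2LW$ sums lie in $[-n,n]$ and can be aggregated modulo $2n+1$. ∎

### B.2 Proof of Theorem 6

We divide the rounds into epochs and show that the uncertainty left in different epochs accumulates. The argument uses the standard rectangle property of transcripts.

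**The Hard Distribution.** Partition the rounds into $J$ consecutive epochs with lengths between $M_-$ and $M_+$. Let $k=64bM_+$. Use the $2k$ items $(i,\pm)$, for $i\in[k]$, and one spare item.

Fix $\pi_0\le1/k$. Independently, each client receives one label: label $i$ with probability $\pi_0$ for each $i\in[k]$, and the spare label otherwise. A client with the spare label holds the spare item. A client with label $i$ holds $(i,+)$ or $(i,-)$, according to one of two rules:

- **(a)** Each client draws an independent uniform sign.
- **(b)** One independent uniform sign is drawn for each epoch and label, and is shared by the corresponding clients.

Let $\mu=nM_-\pi_0$. Put $r=\sqrt{\mu/32}$ under rule (a) and $r=\mu/2$ under rule (b).

**Lemma 13.** *If $\mu\ge160$ and a $b$-bit protocol is $(\tau,0.1)$-correct on this distribution, then $\tau\ge r\sqrt J/(160N)$.*

*Proof.* Fix the protocol's randomness so that it still succeeds with probability at least $0.9$. Let $Z_{e,i}$ be the number of copies of $(i,+)$ minus the number of copies of $(i,-)$ in epoch $e$.

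Given the labels, the event that a particular transcript occurs is an intersection of events, each involving the signs of one epoch. The epochs therefore remain independent given the labels and the transcript. The conditional law of epoch $e$ depends only on the labels and the transcript through that epoch.

Resample the signs independently from this conditional law to obtain $Z'_e$, and put $D_e=Z_e-Z'_e$. Both datasets have the original distribution and produce the same transcript. With probability at least $0.8$, the protocol is correct on both, and then
$$\Big\|\sum_eD_e\Big\|_\infty\le4N\tau.\tag{8}$$

**One Epoch.** Call a label in $[k]$ *full* in epoch $e$ if it has at least $\mu/2$ clients there. By Chebyshev's inequality, a label fails to be full with probability at most $4/\mu\le1/40$. By Markov's inequality, at least $k/2$ labels are full with probability at least $0.95$. Condition on such labels and on the transcript before epoch $e$. The coordinates of $Z_e$ are then independent.

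For a full label $i$ and any real $z$, we claim that $\mathbb P\{|Z_{e,i}-z|<r\}\le1/2$. Under rule (b), the two possible values are at least $2r$ apart. Under rule (a), $Z_{e,i}$ is a sum of $s\ge\mu/2$ uniform signs. Its atoms are two apart and have mass at most $\min\{1/2,1/\sqrt s\}$. An open interval of radius $r\le\sqrt s/4$ contains at most $\lceil\sqrt s/4\rceil$ of them, which proves the claim.

By Hoeffding's inequality, for every fixed $z\in\mathbb R^k$,
$$\mathbb P\{\|Z_e-z\|^2<kr^2/8\}\le\exp(-k/16)=\exp(-4bM_+).$$
Epoch $e$ has at most $2^{bM_+}$ possible transcripts. We can generate $Z'_e$ by drawing one candidate for each of them in advance, independently of $Z_e$. A union bound over the candidates costs at most $(2\exp(-4))^{bM_+}<0.05$. Unconditionally, we get $\mathbb P\{\|D_e\|^2\ge kr^2/8\}\ge0.9$.

**All Epochs.** By Markov's inequality, with probability at least $0.8$ this bound holds in at least half the epochs. In that case, some $i$ satisfies $\sum_eD_{e,i}^2\ge Jr^2/16$.

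Given the labels and the transcript, the $D_e$ are independent and symmetric. Multiplying them by independent uniform signs $\varepsilon_e$ therefore preserves their joint law. For a fixed vector $x$, the Paley–Zygmund inequality gives
$$\mathbb P\Big\{\Big|\sum_e\varepsilon_ex_e\Big|\ge\|x\|/10\Big\}\ge0.99^2/3>0.32.$$
So $\|\sum_eD_e\|_\infty\ge r\sqrt J/40$ with probability at least $0.8\cdot0.32>0.2$. This event intersects (8), which proves the lemma. ∎

We now prove the theorem. Write $\bar b=128b$, and take $\alpha=1$ when considering $\mathcal D_V$. We may assume that $d>M\bar b$ and $n\ge160\,\bar b^\alpha$, since otherwise the conclusion already holds. The domain then contains the required $2k+1$ items.

**A Fixed Distribution.** Take $\pi_0=(2k)^{-\alpha}$. At most $2k$ non-spare items have positive probability, and their total mass is at most $(2k)^{1-\alpha}$. Hence rule (a) gives a member of $\mathcal Z_\alpha$, and rule (b) with $J=1$ gives a mixture of members.

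Under rule (a) with one round per epoch, $\mu=n\bar b^{-\alpha}\ge160$. Lemma 13 gives
$$\tau\ge c\,(N\bar b^\alpha)^{-1/2}.\tag{9}$$
Under rule (b) with $J=1$, we have $\pi_0=(M\bar b)^{-\alpha}$ and $\mu=N\pi_0$. If $\mu\ge160$, Lemma 13 gives $\tau\ge\pi_0/320$. Otherwise,
$$\pi_0<160/N\le160\,(N\bar b^\alpha)^{-1/2},$$
and (9) gives $\tau\ge c\pi_0$. Solving these bounds for $b$ yields $b\ge c(N\tau^2)^{-1/\alpha}$ and $b\ge c\tau^{-1/\alpha}/M$.

**A Drifting Distribution.** Since $\mathcal Z_1\subseteq\mathcal D_V$, inequality (9) gives $b\ge c/(N\tau^2)$.

Next take $J=\max\{1,\lceil V/2\rceil\}\le M$ epochs, with $M_-=\lfloor M/J\rfloor$ and $M_+=\lceil M/J\rceil$. Use rule (b) with $\pi_0=1/k$. For every choice of signs, the total drift is at most $2(J-1)\le V$. Also $\mu\ge n/\bar b\ge160$. Lemma 13 gives $\tau\ge c\sqrt J/(Mb)$. Since $J\ge(1+V)/3$, we conclude that $b\ge c\sqrt{1+V}/(M\tau)$. ∎

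## C Missing Proofs for Section 4

### C.1 Proof of Theorem 7

Fix the hashes and the sign matrices. One client contributes a vector of norm $\sqrt2/n$ to $(Y/\sqrt L,\,y)$. This pair therefore has $\ell_2$-sensitivity at most $2\sqrt2/n$, and each of its entries receives $\mathcal N(0,\nu^2)$ noise.

For $\epsilon<1$, the Gaussian mechanism is $(\epsilon,\delta)$-DP when its standard deviation exceeds the sensitivity times $\sqrt{2\log(1.25/\delta)}/\epsilon$ (Dwork and Roth, 2014, Theorem A.1). Our $\nu$ meets this condition, and Steps 4–6 are post-processing.

For accuracy, apply (6) with failure parameter $p/d$, use $B=3$ and $w\ge3W$, and take a union bound over $j$. ∎
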